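# Neural Network Approximation on Polytopes: Singular Solutions at the Analytic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polytope decomposition places the singularities of a target function on the faces of the cells. We show that, for solutions of elliptic equations, these singularities cost only a logarithmic factor. Consider a linear second-order elliptic problem with piecewise analytic data on an arbitrary polytope decomposition in dimension $d\ge2$. We approximate its solution with error $e^{-bN}$, both uniformly and in the energy norm, by a ReLU network with $\mathcal O(N^d\log^dN)$ weights. An explicit spline space of the same dimension does equally well. The exponent $d$ is optimal for weights that depend continuously on the data. Previous bounds for corner and edge singularities were $N^5$ and $N^7$ weights, or $N^3$ and $N^5$ finite element unknowns, in dimensions two and three. The main ingredient is a new regularity theorem: in logarithmic barycentric coordinates, the solution extends holomorphically to a product of sectors.

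## 1. Introduction

Deep ReLU networks approximate analytic functions exponentially fast, but the functions met in applications are rarely analytic everywhere. Li, Zhang, Zeng and Fan [16] proposed to decompose the domain into polytopes and to approximate on each one according to the local regularity of the target. Two obstacles limit this program.

- Their exponential rate requires the target to continue analytically across the boundary of the polytope. When the target is singular on a face, their Ditzian–Totik estimate gives only an algebraic rate.
- The principal source of such targets is elliptic equations, whose solutions are singular at corners, edges and junctions of materials. Exponential rates are known for them in dimensions two and three [17]. However, the networks have size $N^{2d+1}$, whereas an analytic function needs only $N^d$ coefficients for the same accuracy.

We close this gap in every dimension, up to a logarithmic factor. The difficulty is that the singularities have no usable explicit form. Faces of all dimensions interact, and the singular exponents vary along each face. We avoid singular expansions altogether and obtain the required regularity from the Lax–Milgram lemma.

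### 1.1. Main results

Let $d\ge2$. Let $K\subseteq\mathbb R^d$ be a finite union of $d$-dimensional convex polytopes with disjoint interiors, called cells, and assume that the interior of $K$ is a Lipschitz domain. The Dirichlet boundary $\Gamma\subseteq\partial K$ is a finite, possibly empty, union of $(d-1)$-dimensional polytopes. Fix a triangulation $\mathcal T$ of $K$ in which the cells and $\Gamma$ are unions of faces.

Let $H^1_\Gamma$ consist of the functions in $H^1(K)$ that vanish on $\Gamma$, and write $\mathbf Du=(\nabla u,u)$. We consider any $u\in H^1_\Gamma$ satisfying
$$
\int_K(\mathbf A\,\mathbf Du-\mathbf F)\cdot\mathbf D\varphi\,dx=0\qquad\text{for all }\varphi\in H^1_\Gamma. \tag{1.1}
$$
The real matrix $\mathbf A$ and vector $\mathbf F$ are analytic on each closed cell and may jump between cells. The principal block $A$, which is the upper left $d\times d$ block of $\mathbf A$, is uniformly positive definite. We assume neither symmetry nor uniqueness. Thus (1.1) includes transmission, convection–diffusion, Helmholtz and eigenvalue problems.

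**Theorem 1.1.** *Let $u$ solve (1.1). There are $b,C>0$ such that the following hold for every integer $N\ge2$.*

*(i) There is an explicit space $V_N\subseteq H^1_\Gamma$ of dimension $\mathcal O(N^d\log^dN)$, depending only on $\mathcal T$, $\Gamma$ and $N$, which contains a function $v$ with*
$$\|u-v\|_{H^1(K)}+\|u-v\|_{L^\infty(K)}\le Ce^{-bN}.$$

*(ii) The same bound is attained by a ReLU network with $\mathcal O(N^d\log^dN)$ nonzero weights, width $\mathcal O(N^{d/2}\log^dN)$ and depth $\mathcal O(N\log N)$. The network vanishes on $\Gamma$. If $\Gamma=\partial K$, it vanishes outside $K$.*

The constants depend only on $\mathcal T$, $\Gamma$, the ellipticity constant, the radius and bound of the holomorphic extensions of the data, and a bound for $\|u\|_{H^1}$. Once these are fixed, only one layer of the network depends on $u$, and its weights are linear in $u$. No trifling region is excluded.

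To state the regularity theorem, let $\lambda_p$ be the piecewise linear hat function of a vertex $p$ of $\mathcal T$. Each $d$-simplex, with an ordering $p_0,\dots,p_d$ of its vertices, contains the *chamber*
$$\Delta=\{\lambda_{p_0}\ge\lambda_{p_1}\ge\dots\ge\lambda_{p_d}\}.$$
The chambers form the barycentric subdivision of $\mathcal T$. On a chamber we use the coordinates
$$
s_j=\log\frac{\lambda_{p_{j-1}}}{\lambda_{p_j}}\ge0,\qquad j=1,\dots,d, \tag{1.2}
$$
and we write $|s|=\sum_j|s_j|$.

**Theorem 1.2.** *Let $u$ solve (1.1). On every chamber $u$ is an analytic function of $s\in[0,\infty)^d$, and for all multi-indices $\nu$,*
$$
|\partial_s^\nu u(s)|\le C^{|\nu|+1}\,\nu!\;e^{C|s|}\prod_{j=1}^d(1+s_j)^{-\nu_j}. \tag{1.3}
$$

Thus the radius of analyticity in $s_j$ grows in proportion to $1+s_j$.

In terms of the number $n$ of weights, the error in Theorem 1.1 is $\mathcal O(\exp(-bn^{1/d}/\log n))$. Up to the logarithm, this is optimal for continuous constructions.

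**Theorem 1.3.** *Fix a bounded polydisc $D\supseteq K$. Let $\mathcal F$ be the set of functions that are holomorphic and bounded by $1$ on $D$ and real on $K$, with the supremum norm. Let $u_f\in H^1_0(K)$ solve $-\Delta u_f=f$. For every $n\ge1$, every continuous $E:\mathcal F\to\mathbb R^n$ and every map $G:\mathbb R^n\to L^2(K)$,*
$$\sup_{f\in\mathcal F}\|u_f-G(E(f))\|_{L^2(K)}\ge \exp(-Cn^{1/d}).$$

The paper therefore makes three contributions.

1. **Regularity on arbitrary polytope decompositions.** Theorem 1.2 treats faces of all dimensions by one argument. To our knowledge it is new for general data already when $d=2$ or $3$.
2. **A nearly optimal linear space.** The space $V_N$ uses no knowledge of the operator or of its singular exponents.
3. **Networks of the same size.** Passing from $V_N$ to an ordinary ReLU network costs only a constant factor in the number of parameters.

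### 1.2. Superiority of logarithmic coordinates

Classical weighted analyticity gives a constant radius of analyticity in logarithmic coordinates. Accuracy $e^{-bN}$ requires resolving a range of $s_j$ whose length is of order $N$. One therefore needs about $N$ intervals in each singular direction, each carrying a polynomial of degree about $N$. These are the geometric meshes of the $hp$ finite element method.

By (1.3), the intervals may grow geometrically in $s_j$ itself, so $\mathcal O(\log N)$ of them suffice.

**Example 1.4.** Consider the Poisson problem with analytic right-hand side on a cube with one octant removed. For error $\varepsilon$, the known bounds are $\mathcal O(|\log\varepsilon|^5)$ finite element unknowns [22] and $\mathcal O(|\log\varepsilon|^7)$ network weights [17]. Theorem 1.1 gives $|\log\varepsilon|^{3+o(1)}$ for both.

### 1.3. Related work

**Regularity and Approximation over Polytopes.** Logarithmic variables at a conical point go back to Kondrat'ev [13]. Exponential convergence of $hp$ methods is due to Guo and Babuška [11] for polygons and to Schötzau, Schwab and Wihler [22] for polyhedra. Costabel, Dauge and Nicaise [7] proved anisotropic weighted analytic regularity in dimensions two and three. Finite-order weighted regularity is known in all dimensions [4].

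Closest in spirit are two methods for isolated singularities. Nakatsukasa and Trefethen [20] obtain nearly exponential convergence at branch points in the plane by approximating in the variable $\log z$. Chen and Shen [6] use polynomials in $\log x$ on an interval.

**Approximation by Neural Networks.** Starting from Yarotsky's multiplication network [25], exponential rates for analytic functions were obtained in [14, 15, 16, 19], among other works. Marcati, Opschoor, Petersen and Schwab [17] treated corner and edge singularities by emulating $hp$ approximants. Their theorem applies to entire weighted analytic classes, whereas ours uses the equation. Our gain comes from Theorem 1.2 and from a cheaper evaluation of polynomials.

*Table 1. Order of the cost of error $e^{-bN}$.*

| Reference | Target | $d$ | Method | Cost |
|---|---|---|---|---|
| [16] | analytic across $\partial K$ | any | intra-linked ReLU | width $\max\{N^3,N^d\}$, depth $N$ |
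| [19] | analytic on a cube | any | ReLU | $N^{d+1}$ weights |
| [11] | corner singularities | 2 | $hp$ elements | $N^3$ unknowns |
| [22] | corner and edge singularities | 3 | $hp$ elements | $N^5$ unknowns |
| [17] | corner and edge singularities | 2, 3 | ReLU | $N^{2d+1}$ weights |
| **Theorem 1.1** | **all solutions of (1.1)** | $\ge2$ | splines or ReLU | $N^d\log^dN$ |

## 2. Approximation on Polytopes

In this section we reduce Theorem 1.1 to three statements, which are proved in Sections 3–5.

### 2.1. Notations and definitions

- The letters $c,C$ denote positive constants that may change from line to line.
- A ReLU network is a composition of affine maps and the activation $\sigma(t)=\max\{t,0\}$, without intra-layer links. Its *size* is the number of nonzero weights and biases. The identity $t=\sigma(t)-\sigma(-t)$ carries a value through a layer at constant cost.
- For $\kappa\ge0$, put $\operatorname{clip}(t,\kappa)=\max\{-\kappa,\min\{t,\kappa\}\}$.
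- On a chamber, put $\xi_0=1$ and $\xi_j=\lambda_{p_j}/\lambda_{p_0}=e^{-(s_1+\dots+s_j)}$. Then
$$
x=\frac{p_0+\sum_{j\ge1}\xi_jp_j}{1+\sum_{j\ge1}\xi_j},\qquad |\nabla_xs_j|\le\frac C{\xi_j},\qquad dx\le C\,\xi_1\cdots\xi_d\,ds. \tag{2.1}
$$
The map $s\mapsto x$ extends continuously from $[0,\infty]^d$ onto the closed chamber. If $s_j=\infty$, then $x$ depends only on $s_1,\dots,s_{j-1}$.

**Definition 2.1 (Logarithmic splines).** Let $a_i=(3/2)^i-1$, and let $J=\mathcal O(\log N)$ be the least index with $a_J\ge N$. Let $X_N$ consist of the continuous functions on $[0,\infty]$ that are polynomials of degree at most $N$ on each $[a_i,a_{i+1}]$, $0\le i<J$, and constant on $[a_J,\infty]$.

The space $V_N$ consists of the continuous functions on $K$ that vanish on $\Gamma$ and belong to $X_N^{\otimes d}$ in the coordinates (1.2) of every chamber.

In particular, $\dim V_N\le C(NJ+1)^d=\mathcal O(N^d\log^dN)$.

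### 2.2. Ideas for proving Theorem 1.1

The proof has three steps.

- First, we prove Theorem 1.2. A logarithm turns the neighborhood of a face into a long cylinder along which the coefficients vary slowly. The equation degenerates in the directions tangent to the face. We restore ellipticity by making those variables complex and adding their Laplacian, which annihilates the solution.
- Second, we interpolate $u$ in $V_N$ so that the pieces match on all faces.
- Third, we emulate $V_N$ by networks, using far fewer multiplications than there are coefficients.

The last two steps are the following theorems.

**Theorem 2.2.** *Let $0<\alpha<1$. Suppose that $u\in C^\alpha(K)$ vanishes on $\Gamma$ and satisfies (1.3) on every chamber. Then there is an interpolant $v\in V_N$, linear in $u$ for fixed constants in (1.3), with $\|u-v\|_{L^\infty}\le Ce^{-bN}$. If also*
$$
|\nabla u|\le C\,\xi_{d-1}^{\alpha-1}\quad\text{on every chamber}, \tag{2.2}
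$$
*then $\|u-v\|_{H^1}\le Ce^{-bN}$.*

**Theorem 2.3.** *For every $v\in V_N$ with $\|v\|_{L^\infty}\le1$ there is a ReLU network $\phi$, with the size, width, depth and vanishing properties in Theorem 1.1(ii), such that*
$$\|v-\phi\|_{H^1(K)}+\|v-\phi\|_{L^\infty(K)}\le e^{-N}.$$
*The weights of one layer are linear in $v$, and all other weights are independent of $v$.*

### 2.3. Proof of Theorem 1.1

We need two classical facts of elliptic regularity.

**Lemma 2.4.** *A solution of (1.1) belongs to $C^\alpha(K)$ for some $\alpha\in(0,1)$ and satisfies (2.2).*

*Proof.* The first assertion is the De Giorgi–Nash–Moser theorem for mixed boundary conditions [24]; see also [9]. It gives Hölder continuity up to the boundary for weak solutions of real uniformly elliptic equations with bounded data. It applies because the domain is Lipschitz and $\Gamma$, being a union of facets, is uniformly thick in $\partial K$ at each of its points.

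Let $r$ be the distance from $x$ to the $(d-2)$-skeleton of $\mathcal T$. At each point of the skeleton, one of the Lipschitz functions $\lambda_{p_0},\dots,\lambda_{p_{d-1}}$ vanishes. Hence $r\ge c\,\xi_{d-1}$.

For small $c$, the ball $B(x,cr)$ meets at most one facet of $\mathcal T$. In this ball $u$ solves an interior problem, or a transmission, Dirichlet or conormal problem at a flat surface, with piecewise smooth data. Rescale the ball to unit size, and apply the local $H^k$ estimates for these problems [18, Chapter 4] to $u-u(x)$, or to $u$ in the Dirichlet case. This function is $\mathcal O(r^\alpha)$ and the rescaled right-hand side is $\mathcal O(r)$. Sobolev embedding gives $r|\nabla u(x)|\le Cr^\alpha$. ∎

*Proof of Theorem 1.1.* By Theorem 1.2 and Lemma 2.4, $u$ satisfies all hypotheses of Theorem 2.2. This proves (i). The approximants $v$ are uniformly bounded, so Theorem 2.3, applied to a fixed multiple of $v$, proves (ii). ∎

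## 3. Proof of Theorem 1.2

**Step 1: Analyticity along a long cylinder.** Let $Y$ be a finite union of convex polyhedra of equal dimension that meet face to face, with some facets marked as Dirichlet facets. Let $O$ be a relatively open subset of $Y$ or of $\mathbb R^q\times Y$. We write $H(O)$ for the space of complex functions that are $H^1$ on each piece, have matching traces on common facets, and vanish on marked facets. The subspace $H_0(O)$ is the closure of the compactly supported elements.

We say that $U\in H(O)$ *solves an equation* with data $(\mathbf A,\mathbf F)$ if the analogue of (1.1) holds on $O$ for all $\varphi\in H_0(O)$.

We need two cases. Either $Y$ is compact and $\varrho=0$, or $Y$ is a cone and $\varrho(y)$ is a positive multiple of $|y|_1$. Put
$$Y_r=\{y\in Y:\varrho(y)<r\},\qquad O_r=\{w\in\mathbb R^q:|w|<r\}\times Y_r .$$

**Lemma 3.1.** *Let $M\ge1$ and $S\ge1/M$. Suppose that $U\in H(O_S)$ solves an equation whose data are measurable in $y$, holomorphic in $w$, and bounded by $M$ for complex $|w|<S$. Suppose that the principal block satisfies $\operatorname{Re}(A\eta\cdot\bar\eta)\ge|\eta|^2/M$ for real $w$ and all complex $\eta$. Then for $|w|<S/4$ and all $\nu$,*
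$$
\|\partial_w^\nu U(w,\cdot)\|_{H(Y_{S/4})}\le Ce^{CS}\big(1+\|U\|_{H(O_S)}\big)\,|\nu|!\,(C/S)^{|\nu|},
$$
*where $C$ depends only on $M,q,Y,\varrho$.*

The proof combines Agmon's device of adding a variable [1] with the parameter trick, also known as analytic distortion [2, 12].

*Proof.* Put $\widetilde O_r=(-r,r)\times O_r$ and $\widetilde U(t,w,y)=e^{\mu t}U(w,y)$. Define
$$
\mathcal B(W,\varphi)=\int_{\widetilde O_S}\big(\mathbf A\,\mathbf DW\cdot\mathbf D\varphi+\partial_tW\,\partial_t\varphi+\mu^2W\varphi\big).
$$
For $W=\widetilde U$ the last two terms cancel after integration by parts. Thus
$$\mathcal B(\widetilde U,\varphi)=\int_{\widetilde O_S} e^{\mu t}\mathbf F\cdot\mathbf D\varphi\qquad\text{for all }\varphi\in H_0(\widetilde O_S).$$
Denote the data of this equation by $(\widetilde{\mathbf A},\widetilde{\mathbf F})$. Fix $\mu=\mu(M)$ so large that $\operatorname{Re}\mathcal B(\varphi,\bar\varphi)\ge\|\varphi\|_H^2/(2M)$.

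Choose a cutoff $0\le\chi\le1$ with Lipschitz constant $C/S$ that equals $1$ on $\widetilde O_{S/4}$ and $0$ outside $\widetilde O_{S/2}$. For real $\zeta$ with $|\zeta|<cS$, put
$$\Phi_\zeta(t,w,y)=\big(t,\;w+\chi(t,w,y)\zeta,\;y\big).$$
This is a bi-Lipschitz self-map of $\widetilde O_S$. It preserves all pieces and facets, and it is the identity outside $\widetilde O_{S/2}$. Hence $U_\zeta=\widetilde U\circ\Phi_\zeta$ lies in $\widetilde U+H_0(\widetilde O_S)$. It solves the equation with data
$$
\mathbf A_\zeta=(\det\mathbf J)\,\mathbf J^{-1}(\widetilde{\mathbf A}\circ\Phi_\zeta)\,\mathbf J^{-T},\qquad
\mathbf F_\zeta=(\det\mathbf J)\,\mathbf J^{-1}(\widetilde{\mathbf F}\circ\Phi_\zeta),
$$
where $\mathbf J=\operatorname{diag}(I+\zeta\otimes\nabla\chi,\,1)$.

These formulas define holomorphic $L^\infty$-valued functions of complex $\zeta$ with $|\zeta|<cS$. Cauchy's estimate gives $\|\mathbf A_\zeta-\mathbf A_0\|_\infty\le C|\zeta|/S$. So for small $c$ all the corresponding forms are uniformly coercive. By the Lax–Milgram lemma, each equation has a unique solution in $\widetilde U+H_0(\widetilde O_S)$. This solution is holomorphic in $\zeta$ and has norm at most $Ce^{CS}(1+\|U\|_{H(O_S)})$.

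For real $\zeta$ the solution is $U_\zeta$, which equals $e^{\mu t}U(w+\zeta,y)$ on $\widetilde O_{S/4}$. Cauchy's estimates at $\zeta=0$ therefore give the asserted bound for $\|\partial_w^\nu U\|_{H(O_{S/4})}$. Sobolev embedding in $w$ makes it pointwise in $w$, with a constant that is uniform for $S\ge1/M$. ∎

**Step 2: Making the tangential variables complex.** Fix a chamber, a point $s^0\in[0,\infty)^d$ and an index $j$. Put $k=j-1$ and $m=d-k$, and let $\tau$ be the face with vertices $p_0,\dots,p_k$.

On the simplices containing $\tau$ we use the coordinates $\lambda_p/\lambda_{p_0}$, $p\ne p_0$. They identify the open star of $\tau$ with $(0,\infty)^k\times\mathcal C$. Here $\mathcal C$ is a union of $m$-dimensional orthants, one for each $d$-simplex containing $\tau$. The facets that come from $\Gamma$ are marked. By (2.1), the change of variables is analytic and nondegenerate on each closed orthant. On bounded sets, the transformed equation therefore has analytic, uniformly elliptic data.

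Let $R=\xi_k^0$, so that $e^{-|s^0|}\le R\le1$. In these coordinates define
$$
u_R(z,y)=u\big((\xi^0_1,\dots,\xi^0_k)+Rz,\;Ry\big),\qquad |z|<\tfrac12,\quad y\in\mathcal C,\quad |y|_1<20d .
$$
This region lies in the open star because $\xi^0_i\ge R$ for $i\le k$. The rescaling preserves the values of the principal block and multiplies the other data by $R$ or $R^2$. Thus $u_R$ solves a uniformly elliptic equation. On each piece its data extend holomorphically to a complex $\delta_0$-neighborhood, where the radius $\delta_0<1/2$ and the bound are independent of $s^0$. Also $\|u_R\|_H\le CR^{-d/2}$.

Suppose $k\ge1$. Apply Lemma 3.1 with $w=z$, $Y=\mathcal C$, $S=\delta_0$ and $\varrho=\delta_0|y|_1/(20d)$. Summing the Taylor series, we find a fixed $\delta_1>0$ such that $z\mapsto u_R(z,\cdot)$ extends holomorphically to $|z|<\delta_1$, with
$$
\|u_R(z,\cdot)\|_{H(\{|y|_1<5d\})}\le Ce^{C|s^0|}. \tag{3.1}
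$$
If $k=0$, there is no variable $z$ and (3.1) is immediate.

The extension still solves the equation. To see this, write $\mathbf A\mathbf Du_R-\mathbf F=(G_z,G_y,G_0)$, which is holomorphic in $z$ with values in $L^2$. Testing with products gives
$$
\int_{\mathcal C}\big(G_y\cdot\nabla\psi+(G_0-\operatorname{div}_zG_z)\psi\big)\,dy=0
$$
for all real $z$ and all $\psi\in H_0(\{|y|_1<5d\})$. By the identity theorem this holds for complex $z$ too. Hence $u_R$ solves the equation, with the extended data, on each slice $\operatorname{Im}z=\text{const}$.

**Step 3: Restoring ellipticity on the cylinder.** Let $\Sigma=\{\omega\in\mathcal C:|\omega|_1=1\}$ and $S_0=1+s_j^0$. Let $r$ be the value of $|y|_1$ at $s^0$, so that $e^{-s_j^0}\le r\le d\,e^{-s_j^0}$. Introduce $w=(w_0,w',w'')\in\mathbb R^{1+2k}$ by
$$
z=\frac{w'+iw''}{S_0},\qquad y=\theta\omega,\qquad\theta=re^{-w_0},
$$
and put $U(w,\omega)=u_R(z,y)$.

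Let $S=\delta_2S_0$, where $\delta_2\le1/2$ is a small constant. For *complex* $w$ with $|w|<S$ we have $|\theta|\le d\,e^{1-S_0/2}$. Consequently
$$
|z|\le2\delta_2,\qquad S_0|\theta|\le C,\qquad|\theta-r|\le C\delta_2 . \tag{3.2}
$$
In particular $U$ is defined on $O_S=\{|w|<S\}\times\Sigma$. By (3.1) and Cauchy's estimate in $z$, we have $\|U\|_{H(O_S)}\le Ce^{C|s^0|}$.

On each orthant, $dy$ is a constant multiple of $\theta^m\,dw_0\,d\omega$, and
$$
\mathbf Du_R=\theta^{-1}\Big(S_0\theta\,\nabla_{w'}U,\;\;B(\omega)(\partial_{w_0}U,\nabla_\omega U),\;\;\theta U\Big).
$$
Here $B(\omega)$ is a real matrix that is bounded and has a bounded inverse.

Test the equation on each slice with $\theta^{2-m}\varphi$ and integrate over $w''$. The factor $\theta^{2-m}$ cancels the weight $\theta^{m-2}$, and its derivative contributes only lower-order terms. We obtain an equation for $U$ on $O_S$. Its data are polynomials in
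$$\theta,\qquad S_0\theta,\qquad\mathbf A(z,\theta\omega),\qquad\mathbf F(z,\theta\omega),$$
whose coefficients are bounded functions of $\omega$.

By (3.2), the point $(z,\theta\omega)$ stays within $C\delta_2$ of the real point $(0,r\omega)$. For small $\delta_2$ the new data are therefore holomorphic and uniformly bounded for complex $|w|<S$. For the same reason, the block $B^TA_{yy}B$, which acts on the derivatives in $(w_0,\omega)$, has uniformly positive real part.

This equation is not uniformly elliptic in $(w',w'')$. However, $U$ is holomorphic in $w'+iw''$, and hence harmonic in these variables. So for every $M'$,
$$M'\int_{O_S}\nabla_{w',w''}U\cdot\nabla_{w',w''}\varphi=0 .$$
Add this identity to the equation. All entries of the data are bounded, so a sufficiently large fixed $M'$ makes the principal block uniformly elliptic in all variables.

Lemma 3.1 now applies with $Y=\Sigma$ and $\varrho=0$, and its constants are independent of $s^0$. It yields
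$$
\|\partial_{w_0}^nU(w,\cdot)\|_{L^2(\Sigma)}\le C^{n+1}n!\,e^{C|s^0|}(1+s_j^0)^{-n}\qquad(|w|<S/4,\ n\ge0). \tag{3.3}
$$

**Step 4: From separate to joint analyticity.** Increasing $s_j$ by $t$ fixes $\xi_1,\dots,\xi_k$ and multiplies $\xi_j,\dots,\xi_d$ by $e^{-t}$. Thus $\partial_{s_j}=\partial_{w_0}$ on the slice $w''=0$.

For small $c$, the set $\mathcal N(s^0)=\{s\ge0:|s-s^0|<ce^{-|s^0|}\}$ lies in the region $|w|<S/4$. On this set, $ds\le Ce^{C|s^0|}\,dw_0\,dw'\,d\omega$. So the right side of (3.3), with a larger $C$, also bounds the norm of $\partial_{s_j}^nu$ in $L^2(\mathcal N(s^0),ds)$.

Given $s^*\in[0,\infty)^d$, the box $\prod_j[s_j^*,2s_j^*+1]$ is covered by $Ce^{C|s^*|}$ such sets. Rescale the box to $[-1,1]^d$. Then $u$ becomes a function $g$ with
$$\|\partial_j^ng\|_{L^2}\le B_*C^nn!\quad\text{for all }j,n,\qquad B_*=Ce^{C|s^*|}.$$

We finish by Bernstein's argument for separately analytic functions [5]. View $g$ as a function of its $j$th variable with values in $L^2$ of the others. It is holomorphic and bounded by $CB_*$ in a fixed neighborhood of $[-1,1]$. Its tensor Legendre coefficients therefore satisfy $|g_\nu|\le CB_*e^{-c\nu_j}$. Since this holds for every $j$, we get $|g_\nu|\le CB_*e^{-c|\nu|/d}$.

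Hence the Legendre series converges, with bound $CB_*$, on a fixed complex neighborhood of the closed cube. Cauchy's estimates at the corner corresponding to $s^*$ give (1.3). ∎

## 4. Proof of Theorem 2.2

**Step 1: A univariate interpolant.** Let $L=a_I$ be the largest knot not exceeding $\kappa N$, where $\kappa\in(0,1)$ will be chosen below. Then $I<J$ and $L\ge\frac23\kappa N-1$. For $g\in C[0,\infty]$, define $\mathcal Ig\in X_N$ as follows.

- On each $[a_i,a_{i+1}]$ with $i<I$, it is the Chebyshev–Lobatto interpolant of degree $N$.
- On $[a_I,a_{I+1}]$, it passes linearly from $g(L)$ to $g(\infty)$.
- On $[a_{I+1},\infty]$, it equals $g(\infty)$.

The operator $\mathcal I$ preserves constants and the values at $0$ and $\infty$. Moreover, for $0\le\gamma\le1$,
$$
|g(s)|\le e^{-\gamma s}\ \text{ for all }s\quad\Longrightarrow\quad|\mathcal Ig(s)|+|(\mathcal Ig)'(s)|\le CN^3e^{-2\gamma s/3}. \tag{4.1}
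$$
Indeed, on $[a_i,a_{i+1}]$ the interpolated values are at most $e^{-\gamma a_i}$, and $a_i\ge(2s-1)/3$. The Lebesgue constant is at most $CN$, and Markov's inequality costs a factor $CN^2$. On the last interval, $g(\infty)=0$ unless $\gamma=0$.

**Step 2: Matching across chambers.** Define $v=\mathcal I^{\otimes d}u$ on each chamber. This operator commutes with restriction to $s_j=0$ and to $s_j=\infty$, and it preserves independence of any variable.

It follows that $v(x)$ is determined by the values of $u$ on the smallest face of the barycentric subdivision containing $x$. It is obtained by applying $\mathcal I$ in each coordinate of that face. These coordinates are the logarithms of the ratios of consecutive distinct positive values among the $\lambda_p(x)$, so they do not depend on the chamber. Thus $v$ is well defined and continuous on $K$, and it vanishes on $\Gamma$. Hence $v\in V_N$.

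**Step 3: The error on $[0,L]^d$.** Each side of a mesh box has length comparable to $1+s_j$. After rescaling the box to a cube, (1.3) shows that $u$ is holomorphic and bounded by $Ce^{CL}$ on a fixed neighborhood of the cube. So the interpolation error and its first derivatives in $s$ are at most $Ce^{CL-cN}$.

By (2.1), passing to derivatives in $x$ costs a factor $Ce^{dL}$. For small $\kappa$ we obtain
$$
|u-v|+|\nabla(u-v)|\le Ce^{-cN/2}\qquad\text{for }s\in[0,L]^d. \tag{4.2}
$$

**Step 4: The error elsewhere.** Setting $s_j=\infty$ moves $x$ by $\mathcal O(\xi_j)$, so $\big|u-u|_{s_j=\infty}\big|\le C\xi_j^\alpha$. Also,
$$\partial_{s_j}v=\partial_{s_j}\mathcal I^{\otimes d}\big(u-u|_{s_j=\infty}\big).$$
Apply (4.1) one variable at a time. With $\beta=2\alpha/3$, this gives
$$
|\partial_{s_j}v|\le CN^{3d}\xi_j^\beta . \tag{4.3}
$$
Replacing every $s_j$ by $\min\{s_j,L\}$ therefore changes $v$ by at most $CN^{3d}e^{-\beta L}$. It changes $u$ by at most $Ce^{-\alpha L}$. Together with (4.2), this proves the uniform estimate.

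Now assume (2.2). Integrating it in $\xi_d$ gives the sharper bound $\big|u-u|_{s_d=\infty}\big|\le C\xi_{d-1}^\alpha e^{-s_d}$. By (4.1),
$$|\partial_{s_d}v|\le CN^{3d}\xi_{d-1}^\beta e^{-2s_d/3}.$$
Combining this with (2.1), (2.2), and (4.3) for $j<d$, we find
$$|\nabla u|+|\nabla v|\le CN^{3d}\,\xi_{d-1}^{\beta-1}e^{s_d/3}.$$
Since $dx\le C\xi_{d-1}^2e^{-s_d}\,ds$, the integral of $|\nabla(u-v)|^2$ over the rest of the chamber is at most
$$CN^{6d}\int_{[0,\infty)^d\setminus[0,L]^d}\xi_{d-1}^{2\beta}\,e^{-s_d/3}\,ds\le CN^{6d}e^{-cL}.$$
Together with (4.2), this proves the $H^1$ estimate. ∎

## 5. Proof of Theorem 2.3

We use two known facts.

- For $B\ge1$ and $0<h<1/2$, a ReLU network of constant width and depth $\mathcal O(\log(B/h))$ approximates the product on $[-B,B]^2$ within $h$ in $W^{1,\infty}$ [10, 23, 25].
- Every continuous piecewise linear function with finitely many pieces is realized by a ReLU network [3].

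Throughout this section $h=2^{-C_1N}$, where $C_1$ is a constant chosen at the end.

**Step 1: Polynomials.** We use the evaluation scheme of Paterson and Stockmeyer [21].

**Lemma 5.1.** *Let $P$ be a polynomial in $k$ variables, of degree at most $N$ in each, with coefficients bounded by $2^{CN}$. Then $P$ is approximated within $h$ in $W^{1,\infty}([0,1]^k)$ by a network of width $\mathcal O(N^{k/2})$, depth $\mathcal O(N\log N)$ and size $\mathcal O(N^k+N^{k/2+1})$. The only weights that depend on $P$ are its coefficients, and they lie in one layer.*

*Proof.* Let $q$ be the least power of two with $q^2>N$, and write
$$P(t)=\sum_{\mu}t^{q\mu}\Big(\sum_\nu c_{q\mu+\nu}\,t^\nu\Big),\qquad\mu,\nu\in\{0,\dots,q-1\}^k.$$
First compute each $t_i^q$ by repeated squaring. Next compute the monomials in $t$ and those in $(t_1^q,\dots,t_k^q)$ in parallel, doubling the range of exponents in each round. Their number grows geometrically, so $\mathcal O(q^k)$ values in total are multiplied or carried through a round. One affine layer with at most $q^{2k}$ weights forms the inner sums. A last round of $q^k$ products and a summation give $P$.

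There are $\mathcal O(\log N)$ rounds. The monomials have Lipschitz constants $\mathcal O(N)$, so errors in $W^{1,\infty}$ are amplified by at most $N^{\mathcal O(\log N)}2^{CN}$. It therefore suffices to compute each product to accuracy $2^{-C'N}$, with a network of size and depth $\mathcal O(N)$. ∎

**Step 2: The logarithm.**

**Lemma 5.2.** *Let $m=\mathcal O(N)$ be a positive integer. Then $\log$ is approximated within $h$ in $W^{1,\infty}([2^{-m},1])$ by a network of width $\mathcal O(N)$, depth $\mathcal O(N\log N)$ and size $\mathcal O(N^{3/2})$.*

*Proof.* For $\lambda\in[2^{-i-1},2^{-i}]$, put $t=2^{i+1}\lambda-1$. Then $\log\lambda=\ell(\lambda)+g(t)$, where $\ell$ is the piecewise linear interpolant at the powers of two and $g(t)=\log(1+t)-t\log2$.

Let $\vartheta(\lambda)$ equal $t$ for even $i$ and $1-t$ for odd $i$. Let $\kappa_0(\lambda)$ equal $\min\{t,1-t\}$ for even $i$ and $0$ for odd $i$. Define $\kappa_1$ with the parities exchanged. The functions $\ell,\vartheta,\kappa_0,\kappa_1$ are continuous and have $\mathcal O(N)$ linear pieces, so one layer computes them.

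For every $1$-Lipschitz $\tilde g$ with $\tilde g(0)=\tilde g(1)=0$,
$$\tilde g(t)=\operatorname{clip}\big(\tilde g(\vartheta),\kappa_0\big)+\operatorname{clip}\big(\tilde g(1-\vartheta),\kappa_1\big).$$
Apply Lemma 5.1 to a Taylor polynomial of $g$ at $1/2$ of degree $\mathcal O(N)$, and correct the endpoint values by an affine function. This gives a network $\tilde g$ within $2^{-m}h$ of $g$ in $W^{1,\infty}$. It is $1$-Lipschitz because $|g'|<1/2$. Substituting it in the identity above proves the lemma. ∎

**Step 3: One chamber.** Write $v=P(s)$ on a chamber $\Delta$, with $P\in X_N^{\otimes d}$. Let $t_i(s)$ be the ramp that rises linearly from $0$ to $1$ on $[a_i,a_{i+1}]$ and is constant on either side. The constant $1$ and the powers $t_i^n$, $1\le n\le N$, form a basis of $X_N$. Hence
$$P(s)=\sum_{\boldsymbol i\in\{0,\dots,J-1\}^d}P_{\boldsymbol i}\big(t_{i_1}(s_1),\dots,t_{i_d}(s_d)\big).$$
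The polynomials $P_{\boldsymbol i}$ depend linearly on $v$. Their coefficients are bounded by $2^{CN}$, since $|P|\le1$. The formula also extends $P$ to $\mathbb R^d$.

By Lemma 5.1, some network $\widetilde P$ is within $h$ of $P$ in $W^{1,\infty}(\mathbb R^d)$. Since $d\ge2$, its size is $\mathcal O(J^dN^d)$. Its width is $\mathcal O(J^dN^{d/2})$ and its depth is $\mathcal O(N\log N)$.

Choose $m=\mathcal O(N)$ with $2^{-m}\le e^{-da_J-1}/(d+1)$. Extend the barycentric coordinates of the simplex affinely to $\mathbb R^d$ and truncate them to $[2^{-m},1]$. Define $\hat s$ by (1.2) with these truncated values. We claim that $v=P(\hat s)$ on $\Delta$.

If all $s_j\le a_J$, then $\hat s=s$. Otherwise, let $j$ be the first index with $s_j>a_J$. Then $\hat s_i=s_i$ for $i<j$, and $\hat s_j\ge\min\{s_j,a_J+1\}$. In this range $P$ equals its value at $s_j=\infty$. Since $v$ is continuous on $K$, that value depends only on the first $j-1$ variables. This proves the claim.

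Lemma 5.2 gives a network $\tilde s$ within $h$ of $\hat s$ in $W^{1,\infty}(\mathbb R^d)$. Put $\phi_\Delta=\widetilde P\circ\tilde s$. By Markov's inequality, the first and second derivatives of $P$ are $\mathcal O(N^4)$ on each box. So there is a number $\Lambda=2^{C_0N}$, with $C_0$ independent of $C_1$, that has the following properties.

- The function $v$ is $\Lambda$-Lipschitz on $K$, and $\phi_\Delta$ is $\Lambda$-Lipschitz on $\mathbb R^d$.
- We have $|\phi_\Delta-v|\le\Lambda h$ on $\Delta$.
- We have $|\nabla(\phi_\Delta-v)|\le\Lambda h$ at almost every point of $\Delta$ where no $s_j$ is within $h$ of a knot $a_0,\dots,a_J$. Indeed, at such a point the same polynomial represents $P$ near $\hat s$ and near $\tilde s$.

By (2.1), the points excluded in the last statement form a set of measure $\mathcal O(Jh)$.

**Step 4: Gluing.** Let $D_\Delta$ be the $\ell^1$ distance to $\Delta$. It is a fixed piecewise linear function. In the manner of McShane's extension formula, put
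$$\phi_0=\min_\Delta\big(\phi_\Delta+3\Lambda D_\Delta\big).$$
For $x\in K$ and any chamber $\Delta$, comparison with a nearest point of $\Delta$ gives
$$\phi_\Delta(x)+3\Lambda D_\Delta(x)\ge v(x)-\Lambda h+\Lambda D_\Delta(x).$$
Hence $|\phi_0-v|\le\Lambda h$ on $K$. Moreover, $\phi_0=\phi_\Delta$ at every point of $\Delta$ farther than $2h$ from the other chambers.

If $\Gamma$ is empty, put $\phi=\phi_0$. Otherwise put $\phi=\operatorname{clip}(\phi_0,2\Lambda D_\Gamma)$. Here $D_\Gamma$ is the $\ell^1$ distance to $\Gamma$, or to $\mathbb R^d\setminus K$ when $\Gamma=\partial K$. This gives the required vanishing. Since $|v|\le\Lambda D_\Gamma$, clipping does not increase the uniform error, and it has no effect where $D_\Gamma>h$.

Thus $\phi$ is $C\Lambda$-Lipschitz, and $|\nabla(\phi-v)|\le\Lambda h$ outside a set of measure $\mathcal O(Jh)$. Consequently
$$\|\phi-v\|_{H^1}+\|\phi-v\|_{L^\infty}\le C\Lambda\sqrt{Jh},$$
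which is at most $e^{-N}$ when $C_1$ is large. The number of chambers is fixed, so the bounds on size, width and depth follow from Step 3. ∎

## 6. Optimality and Extension to Other Function Classes

*Proof of Theorem 1.3.* We use the argument of DeVore, Howard and Micchelli [8]. Let $\Pi$ be a nonzero polynomial vanishing on $\partial K$, for example a product of affine functions. Choose $m\le Cn^{1/d}$ with $\binom{m+d}d>n$, and let $W=\{\Pi q:\deg q\le m\}$.

Since $K$ contains a cube, the standard growth bound for polynomials gives
$$\sup_D|\Delta u|\le C^{m+1}\|u\|_{L^2(K)}\qquad(u\in W).$$
So every $u$ on the $L^2$ sphere of radius $C^{-m-1}$ in $W$ equals $u_f$ for $f=-\Delta u\in\mathcal F$. By the Borsuk–Ulam theorem, some $u$ on this sphere satisfies $E(-\Delta u)=E(\Delta u)$. Then $u$ and $-u$ receive the same approximant, and one of the two errors is at least $C^{-m-1}$. ∎

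**Piecewise analytic functions.** A continuous function $g$ that is analytic on each closed cell solves (1.1) with $\Gamma=\emptyset$, $\mathbf A=I$ and $\mathbf F=\mathbf Dg$. So Theorem 1.1 applies to $g$. By subtraction, its error and size bounds also hold for problems whose Dirichlet data are the trace of such a function.

**Powers and logarithms.** Let $\ell\ge0$ be continuous on $K$ and affine on each simplex. On a chamber, $\ell$ is either zero or of the form
$$e^{-(s_1+\dots+s_i)}\,Q(e^{-s_1},\dots,e^{-s_d}),$$
with $Q$ analytic and positive on $[0,1]^d$. For $s\ge0$, small $c$ and complex $\zeta$ with $|\zeta-s|<c(1+s)$, we have $|e^{-\zeta}-e^{-s}|\le Cc$. Hence $\ell^a\log^k\ell$ satisfies (1.3) for every $a>0$ and every integer $k\ge0$. It is also Hölder continuous.

Theorems 2.2 and 2.3 therefore give uniform error $Ce^{-bN}$ for finite sums of such functions. This includes the example $\sum_jx_j^{1/3}\log x_j$ on $[0,1]^d$ from [16], where the Ditzian–Totik bound is $\mathcal O(N^{-2/3}\log N)$.

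## 7. Conclusions and future directions

Solutions of linear elliptic problems on a polytope decomposition can be approximated with nearly as few parameters as analytic functions, in every dimension. For coercive problems, Céa's lemma shows that the Galerkin solution in $V_N$ attains the same $H^1$ rate.

Several questions remain. We do not know whether the factor $\log^dN$ can be reduced for a space that is independent of the operator. Theorem 1.3 concerns continuous choices of parameters and does not restrict constructions based on bit extraction. Our proof also uses the linearity of the equation and the Hölder continuity of scalar solutions, so nonlinear equations and elliptic systems need further ideas.
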